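\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The density of states of the strongly asymmetric exclusion process on a ring -- Gaussian law, Bethe root clustering and limit shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generator of the Asymmetric Simple Exclusion Process (ASEP) is a non-normal matrix with exponentially many complex eigenvalues. We determine their distribution on a ring of $L$ sites, with hopping rates $p>q$ and tunable interaction, under an explicit screening condition on the parameters. Almost all eigenvalues are then, up to errors of order one, those of free fermions with explicit dressed levels. On the scale $\sqrt L$ they follow a Gaussian law in the plane, and their Bethe roots form clusters of width $L^{-1/2}$ along a Cassini oval. For the half-filled ASEP the condition reads $q/p<0.2955\ldots$, the inverse square of the tribonacci constant. Above this value no solutions of the Bethe equations with distinct roots equidistribute on the oval. The imaginary width of the half-filled spectrum is a non-analytic function of $q/p\in(0,1)$. At every density and sufficiently small $q/p$, with $q/p<17-12\sqrt2$ sufficient at half filling, we control all eigenvalues of the ASEP: the spectrum divided by $L$ has a limit shape and obeys a large deviation principle. The proofs assume neither completeness of the Bethe ansatz nor a string hypothesis.
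\end{abstract}

\maketitle

\section{Introduction}

The Asymmetric Simple Exclusion Process (ASEP) is a basic model of transport far from equilibrium \cite{GM}. Particles on a lattice jump to the right with rate $p$ and to the left with rate $q$, provided that the target site is empty. The case $q=0$ is the totally asymmetric process (TASEP). The probabilities of the configurations obey
\begin{equation}
\frac{d}{dt}P(t)=HP(t),
\end{equation}
so the eigenvalues of the generator $H$ are the decay rates and frequencies of the system. With a variable interaction strength $U$, where $U=1$ is the ASEP, the same matrix is the interacting Hatano--Nelson Hamiltonian \cite{HN}. This paper asks how its eigenvalues are distributed in the complex plane, for $N$ particles on a ring of $L$ sites and $N/L\to\rho\in(0,1)$.

For Hermitian chains with local interactions the density of states is Gaussian, and this can be read off from traces \cite{HMH,KLW}. Here traces of fixed powers do not suffice. For $k<L$, the trace of $H^k$ depends on the rates only through $pq$, so it is the same as for a Hermitian chain with real spectrum. Mixed traces of $H$ and $H^\dagger$ do not give the answer either, because $H$ is not normal. For the half-filled TASEP they suggest a variance of $5/16$ per site, whereas we will find $0.2539\ldots$

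Two earlier works are closest to ours. Prolhac \cite{Prolhac} derived the edge of the TASEP spectrum and the exponential growth rate of its density of eigenvalues. His derivation rests on a numerically observed labelling of the Bethe solutions, and on a decoupling of the Bethe equations that is special to $q=0$. Nakerst, Prosen and Haque \cite{NPH} interpolated in $U$ between free fermions and the TASEP. They found numerically that the Bethe roots of all eigenstates form $L$ clusters of width about $L^{-1/2}$, modelled the spectrum by sums over these clusters, and asked whether clustering also occurs for $q>0$. For $q>0$, rigorous work on the set of all Bethe solutions concerns its size and completeness \cite{BDS,Iwao}. We are not aware of an earlier formula for the density of states of the partially asymmetric process.

We obtain three results.

Firstly, we determine the bulk of the spectrum under a geometric screening condition (Theorem~\ref{thm:bulk}). The condition holds at every density for the ASEP with small enough $q/p$, and at every asymmetry for small enough $U$. Typical eigenvalues are, up to $O(1)$, sums of $N$ out of $L$ dressed levels
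\begin{equation}\label{eq:lambda}
\lambda(z)=pz+q\left(\frac{1-\rho}{z}+\frac{\rho}{z-U/p}\right)-\rho U,
\qquad |z|^{1-\rho}\,|z-U/p|^{\rho}=1,
\end{equation}
plus a constant. This gives a Gaussian law with explicit covariance. It also proves that the Bethe roots cluster, and gives the width of every cluster.

Secondly, we show that the screening condition is sharp at half filling (Theorem~\ref{thm:threshold}). For the half-filled ASEP it holds exactly when $q/p<x^2=0.2955\ldots$, where $x$ is the real solution of $x+x^2+x^3=1$. Above this value the roots cannot equidistribute on the oval. We also prove that the variance of $\Im E$ per site is not analytic in $q/p\in(0,1)$.

Lastly, for the ASEP with sufficiently small $q/p$ we label every eigenvalue by a set of free-fermion quantum numbers and locate it up to $o(L)$ (Theorem~\ref{thm:global}). This yields the limit shape of the spectrum and a large deviation principle for the eigenvalues. For $q=0$ it proves Prolhac's variational description of the density of eigenvalues, at every particle density.

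All three results come from viewing the Bethe equations as a fixed point problem for a holomorphic map on a space of functions. For evenly spread quantum numbers this map is constant, by the mean value property. For arbitrary quantum numbers and small $q/p$ it preserves a half-space whose boundary contains the steady state. No smallness of the interaction is needed in either case.

The article is organized as follows. Sec.~\ref{sec:gen} introduces the generator and the Bethe equations, and Sec.~\ref{sec:fp} the fixed point problem. Sec.~\ref{sec:bulk} treats the bulk of the spectrum, Sec.~\ref{sec:half} the threshold at half filling, and Sec.~\ref{sec:global} the whole spectrum. We conclude in Sec.~\ref{sec:concl}. Appendices~\ref{app:sep} and \ref{app:julia} prove two lemmas used in Sec.~\ref{sec:global}.

\section{Generator matrix of ASEP}\label{sec:gen}

In this section we fix the notation and recall the coordinate Bethe ansatz.

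\subsection{Periodic boundary conditions}

Let $p+q=1$, $0\le q<p$ and $U\ge0$. On the $\binom LN$ configurations of the ring we consider
\begin{equation}
H=pJ+qJ^t+U\mathcal I,\qquad
J=\sum_{j=1}^L\sigma^+_{j+1}\sigma^-_j,\qquad
\mathcal I=\frac14\sum_{j=1}^L(\sigma^z_j\sigma^z_{j+1}-1).
\end{equation}
Eigenvalues are always counted with algebraic multiplicity. We abbreviate
\begin{equation}
r=q/p,\qquad u=U/p,
\end{equation}
so that the ASEP has $u=1+r$. We also need the family
\begin{equation}
H_\tau=pJ+\tau^2qJ^t+\tau U\mathcal I,\qquad \tau\in\mathbb C,
\end{equation}
which connects free fermions at $\tau=0$ to $H$ at $\tau=1$. For $U=1$, the matrix $H_\tau/\tau$ is the generator deformed by a current fugacity $1/\tau$ \cite{DL}.

\subsection{Coordinate Bethe ansatz}

Put $K(z,w)=r+zw-uz$ and $\varepsilon(z)=pz+q/z-U$. Suppose that non-zero numbers $z_1,\dots,z_N$, with all $K(z_j,z_k)\neq0$, solve the Bethe equations
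\begin{equation}\label{eq:bethe}
z_j^L=(-1)^{N-1}\prod_{k=1}^N\frac{K(z_j,z_k)}{K(z_k,z_j)}.
\end{equation}
Then the vector
\begin{equation}\label{eq:vector}
\Psi(x_1,\dots,x_N)=\sum_{\pi\in S_N}\operatorname{sgn}\pi\prod_{i<j}K(z_{\pi(i)},z_{\pi(j)})\prod_{j}z_{\pi(j)}^{x_j},
\qquad 1\le x_1<\dots<x_N\le L,
\end{equation}
satisfies $H^t\Psi=E\Psi$ with $E=\sum_j\varepsilon(z_j)$ \cite{GS,GM,NPH}. This is an algebraic identity, valid for complex $q$ and $U$ and without the normalization $p+q=1$. It does not assert that $\Psi\ne0$.

The scattering factor can be written as
\begin{equation}\label{eq:factor}
\frac{K(z,w)}{K(w,z)}=\frac{z}{z-u}\,\frac{w-a(z)}{w-b(z)},\qquad
a(z)=u-\frac rz,\qquad b(z)=\frac{r}{u-z}.
\end{equation}
Thus a root at $z$ feels the logarithmic potential of the other roots at the two points $a(z)$ and $b(z)$. For the TASEP these points are constant, which is the decoupling mentioned above.

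\section{Bethe equations as a fixed point problem}\label{sec:fp}

Here we rewrite Eq.~\eqref{eq:bethe} as an equation for its counting function, and show that solutions with different quantum numbers account for different eigenvalues, in the sense of multiplicity.

\subsection{The fixed point map}\label{sec:map}

Let $\T$ be the unit circle, $m$ its uniform probability measure, and $\Delta=\{|w|>1\}\cup\{\infty\}$. Let $\Omega$ be the exterior, including $\infty$, of an analytic Jordan curve or of a figure eight. A conformal map from $\Delta$ to $\Omega$ extends continuously to $\overline\Delta$. We use it to parametrize $\overline\Omega$, so the node of a figure eight is counted twice.

We call $\Omega$ \emph{admissible} if $a(\overline\Omega)$ and $b(\overline\Omega)$ do not meet $\overline\Omega$. In particular $u=a(\infty)$ and $0=b(\infty)$ are then outside $\overline\Omega$. By Eq.~\eqref{eq:factor} there is a continuous branch
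\begin{equation}
\Theta(w,z)=\log\frac{K(z,w)}{K(w,z)},\qquad \Theta(\infty,\infty)=0,
\end{equation}
on $\overline\Omega\times\overline\Omega$, holomorphic in the interior. We write $M=\max|\Theta|$.

Let $\cA$ be the Banach space of functions continuous on $\overline\Omega$ and holomorphic in $\Omega$, with the supremum norm. Put
\begin{equation}
F_\eta(z)=ze^{-\eta(z)},\qquad \cD=\{\eta\in\cA:\ |F_\eta|<1\text{ on }\partial\Omega\}.
\end{equation}
The set $\cD$ is open and convex. The function $F_\eta$ has a single simple pole in $\Omega$, at $\infty$. By Rouch\'e's theorem it takes every value $v$ with $|v|>\max_{\partial\Omega}|F_\eta|$ exactly once, at a point $\psi_\eta(v)\in\Omega$. This point is holomorphic in $(\eta,v)$. If $\eta(z)=\eta^{(0)}+\eta^{(1)}/z+\dots$ at infinity, then
\begin{equation}\label{eq:psiexp}
\psi_\eta(v)=e^{\eta^{(0)}}v+\eta^{(1)}+O(1/v).
\end{equation}

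For a positive measure $\nu$ on $\T$ of mass at most one we define
\begin{equation}\label{eq:T}
T_{\nu,\tau}\,\eta=\int\Theta\big(\psi_\eta(w/\tau),\,\cdot\,\big)\,d\nu(w).
\end{equation}
This makes sense for $\eta\in\cD$ and $|\tau|\max_{\partial\Omega}|F_\eta|<1$, and is holomorphic in $(\eta,\tau)$, also at $\tau=0$. Its values lie in the closed convex hull $\cC$ of $0$ and the functions $\Theta(w,\cdot)$, $w\in\overline\Omega$. The set $\cC$ is compact in $\cA$.

We give measures the bounded Lipschitz distance, which metrizes weak convergence. The integrand in Eq.~\eqref{eq:T} is Lipschitz in $w$, locally uniformly in $(\eta,\tau)$. Hence $T$ and its derivative $DT$ in $\eta$ are jointly continuous in $(\nu,\tau,\eta)$.

We call a fixed point \emph{regular} if $1$ is not in the spectrum of $DT$ there. The implicit function theorem gives the following \emph{persistence} property. Take a continuous family of regular fixed points over a compact set of parameters $(\nu,\tau)$. Then for all $(\nu',\tau')$ within a uniform distance of $(\nu,\tau)$ there is a locally unique fixed point. It is regular, continuous in the parameters and holomorphic in $\tau'$, and it tends to the original one uniformly as the distance tends to zero.

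\subsection{From fixed points to eigenvalues}

Throughout, $S$ denotes an $N$-element subset of $\{\omega:\omega^L=(-1)^{N-1}\}$, and $\nu_S=L^{-1}\sum_{\omega\in S}\delta_\omega$. There are as many sets $S$ as eigenvalues. The next lemma uses the familiar device of continuing Bethe vectors in a twist parameter \cite{TV}.

\begin{lemma}\label{lem:count}
Let $\mathcal T\subset\mathbb C$ be open and connected with $0\in\mathcal T$, and let $\mathcal G$ be a family of sets $S$. Suppose that for each $S\in\mathcal G$ the map $T_{\nu_S,\tau}$ has a fixed point $\eta_S(\tau)$ that is holomorphic in $\tau\in\mathcal T$. Put
\begin{equation}
z_\omega=\psi_{\eta_S(\tau)}(\omega/\tau),\qquad E_S(\tau)=\tau\sum_{\omega\in S}\varepsilon(z_\omega).
\end{equation}
Then $\prod_{S\in\mathcal G}(E-E_S(\tau))$ divides $\det(E-H_\tau)$ for every $\tau\in\mathcal T$.
\end{lemma}

\begin{proof}
Raising $\tau F_{\eta_S}(z_\omega)=\omega$ to the power $L$ and using the fixed point equation gives
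\[
(\tau z_\omega)^L=(-1)^{N-1}\prod_{\omega'\in S}\frac{K(z_\omega,z_{\omega'})}{K(z_{\omega'},z_\omega)}.
\]
Replacing $(z,w,u,r)$ by $(\tau z,\tau w,\tau u,\tau^2r)$ multiplies $K$ by $\tau^2$. So for $\tau\ne0$ the numbers $\tau z_\omega$ solve the Bethe equations of $H_\tau$, with energy $E_S(\tau)$.

We have $\eta_S(0)=(N/L)\Theta(\infty,\cdot)$, which vanishes at $\infty$. By Eq.~\eqref{eq:psiexp}, $\tau z_\omega$ is holomorphic at $\tau=0$, with value $\omega$. The vectors~\eqref{eq:vector} of $H_\tau$ are therefore holomorphic on $\mathcal T$. At $\tau=0$ they are non-zero multiples of distinct Slater determinants of plane waves, so they are linearly independent. They remain independent outside a discrete subset of $\mathcal T$, and there the divisibility follows. The remainder of the polynomial division is holomorphic in $\tau$, so it vanishes everywhere.
\end{proof}

\section{The bulk of the spectrum}\label{sec:bulk}

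In Sec.~\ref{sec:sb} we state the Gaussian law. In Sec.~\ref{sec:typ} we construct almost all eigenvalues, and in Secs.~\ref{sec:mb} and \ref{sec:cl} we compute the fluctuations of energies and Bethe roots.

\subsection{Single-body spectrum}\label{sec:sb}

Consider the generalized Cassini oval
\begin{equation}
\Gamma=\{z:g(z)=0\},\qquad g(z)=(1-\rho)\log|z|+\rho\log|z-u|.
\end{equation}
The \emph{screening condition} is
\begin{equation}\label{eq:screen}
u\rho^\rho(1-\rho)^{1-\rho}<1,\qquad\text{and}\qquad g(a(z))<0,\quad g(b(z))<0\quad\text{for all }z\in\Gamma .
\end{equation}
The first inequality says that $g<0$ at its only possible critical point $(1-\rho)u$, so that $\Gamma$ is an analytic Jordan curve. The other two say that $a$ and $b$ map $\Gamma$ into its interior. The condition is open. It holds at all densities for the TASEP, and also for $U=0$ and any $q<p$.

The function $G(z)=z(1-u/z)^\rho$ maps the exterior of $\Gamma$ conformally onto $\Delta$. We denote its inverse by $\psi$ and the image of $m$ under $\psi$ by $\mu$. This is the equilibrium measure of $\Gamma$. In terms of
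\begin{equation}
h(z)=\frac{G'(z)}{G(z)}=\frac{1-\rho}{z}+\frac{\rho}{z-u},
\end{equation}
we have $d\mu=h\,dz/(2\pi i)$, and Eq.~\eqref{eq:lambda} reads $\lambda=pz+qh-\rho U$. Expanding $h=z^{-1}+\rho uz^{-2}+\rho u^2z^{-3}+\dots$ and taking residues at infinity gives
\begin{equation}\label{eq:lammom}
\int\lambda\,d\mu=0,\qquad \int\lambda^2d\mu=2pq+\rho(1-\rho)U^2 .
\end{equation}
For $U=0$ the curve $\lambda(\Gamma)$ is the free-fermion ellipse $\{pw+q/w:w\in\T\}$. In formulas at finite $L$, the functions $G,\psi,h,\lambda$ are taken at density $N/L$.

\begin{theorem}\label{thm:bulk}
Let $N/L\to\rho\in(0,1)$ and assume Eq.~\eqref{eq:screen}.

(i) For large $L$, all sets $S$ except a fraction $e^{-cL}$, with $c>0$, label solutions $(z_\omega)_{\omega\in S}$ of the Bethe equations. Their energies account for the same number of eigenvalues of $H$, and
\begin{equation}\label{eq:free}
E_S=-U\frac{N(L-N)}{L}+\sum_{\omega\in S}\lambda(\psi(\omega))+\mathcal R_S,
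\end{equation}
where the average of $|\mathcal R_S|^2$ over these sets is bounded in $L$.

(ii) Let $E$ be a uniformly chosen eigenvalue of $H$. Then $L^{-1/2}\big(E+UN(L-N)/L\big)$ converges in law, and with second moments, to a centered complex Gaussian $X$ with
\begin{equation}\label{eq:cov}
\langle|X|^2\rangle=\rho(1-\rho)\int|\lambda|^2d\mu,\qquad
\langle X^2\rangle=\rho(1-\rho)\big[2pq+\rho(1-\rho)U^2\big].
\end{equation}

(iii) For a uniformly chosen solution in (i), the empirical measure of the roots converges to $\mu$ in probability. Let $\omega=\omega_L$ be such that $\psi(\omega)\to z\in\Gamma$, and condition on $\omega\in S$. Then $\sqrt L\,(z_\omega-\psi(\omega))$ converges in law to a rotationally invariant complex Gaussian of variance
\begin{equation}\label{eq:width}
\frac{\rho(1-\rho)}{|h(z)|^2}\int\left|\log\frac{w-a(z)}{w-b(z)}\right|^2d\mu(w),
\end{equation}
where the logarithm vanishes at $w=\infty$. This variance is positive if $U>0$.
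\end{theorem}

\subsection{Typical solutions}\label{sec:typ}

Take $\Omega=\{g>-\delta\}\cup\{\infty\}$, with $g$ at the limiting density. For small $\delta>0$ its boundary is an analytic Jordan curve on which $g\circ a<-\delta$ and $g\circ b<-\delta$. These two functions are subharmonic in $\Omega$ (or identically $-\infty$), so the inequalities hold on $\overline\Omega$. Thus $\Omega$ is admissible.

We keep $\Omega$ fixed. For the rest of this section $\rho$ stands for $N/L$, and all constants are independent of $L$ and $S$. Let
\[
\eta_*=\rho\,\Theta(\infty,\cdot)=-\rho\log(1-u/z),
\]
so that $F_{\eta_*}=G$. For large $L$ we have $|G|\le e^{-3\delta/4}$ on $\partial\Omega$.

Put $R=e^{\delta/4}$, and let $\|\eta-\eta_*\|<\delta/4$ and $|\tau|<R$. Then $|F_\eta|<R^{-2}$ on $\partial\Omega$. So $w\mapsto\Theta(\psi_\eta(w/\tau),z)$ is holomorphic for $|w|>1/R$, is bounded by $M$, and equals $\Theta(\infty,z)$ at $w=\infty$. The mean value property gives
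\begin{equation}
T_{\rho m,\tau}\,\eta=\eta_*\qquad\text{for all such }\eta\text{ and }\tau .
\end{equation}
This is the screening: evenly spread roots produce the same potential at $a(z)$ and at $b(z)$. For the measure $\nu_S$ we integrate the Laurent series in $w$ term by term and obtain
\begin{equation}\label{eq:dS}
\|T_{\nu_S,\tau}\,\eta-\eta_*\|\le M\,d(S),\qquad
d(S)=\sum_{n\ge1}R^{-n}\Big|\frac1L\sum_{\omega\in S}\omega^n\Big| .
\end{equation}

Let $\mathcal G$ consist of the sets with $Md(S)\le\delta/16$. For $S\in\mathcal G$, the map $T_{\nu_S,\tau}$ sends the closed ball of radius $\delta/8$ around $\eta_*$ into itself. By Cauchy's estimate its derivative there has norm at most $1/2$. It therefore has a fixed point $\eta_S(\tau)$, holomorphic in $|\tau|<R$, with
\begin{equation}\label{eq:close}
\|\eta_S(\tau)-\eta_*\|\le Md(S).
\end{equation}
By Lemma~\ref{lem:count}, the numbers $E_S=E_S(1)$ account for $|\mathcal G|$ eigenvalues of $H$.

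Now let $S$ be uniformly random. For $1\le n<L$ the sum $\sum_{\omega\in S}\omega^n$ has mean zero. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, its modulus exceeds $xL$ with probability at most $4e^{-x^2L/4}$. The terms with $n>n_0$ contribute $O(R^{-n_0})$ to $d(S)$. Taking $n_0$ large and fixed, and then $n_0=L-1$, gives
\begin{equation}\label{eq:prob}
\operatorname{Prob}(S\notin\mathcal G)\le e^{-cL},\qquad \langle d(S)^4\rangle=O(L^{-2}).
\end{equation}

\subsection{Structure of the many-body spectrum}\label{sec:mb}

Set $\tau=1$ and write $\psi_S=\psi_{\eta_S}$. By Eq.~\eqref{eq:psiexp},
\begin{equation}\label{eq:mean1}
\int\varepsilon(\psi_S)\,dm=p\,\eta_S^{(1)}-U .
\end{equation}
By Eq.~\eqref{eq:factor}, the coefficient of $1/z$ in $\Theta(w,z)$ is $u+r/(w-u)-r/w$. The fixed point equation therefore gives
\begin{equation}\label{eq:mean2}
p\,\eta_S^{(1)}=\rho U+q\int\Big(\frac1{\psi_S-u}-\frac1{\psi_S}\Big)\,d(\nu_S-\rho m).
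\end{equation}
We were free to subtract $\rho m$ because the integrand is holomorphic on $\overline\Delta$ and vanishes at $\infty$. In $E_S/L=\int\varepsilon(\psi_S)\,d\nu_S$ we split $\nu_S=\rho m+(\nu_S-\rho m)$ and insert Eqs.~\eqref{eq:mean1} and \eqref{eq:mean2}. The result is the exact identity
\begin{equation}\label{eq:exact}
\frac{E_S}{L}=-U\rho(1-\rho)+\int\lambda(\psi_S)\,d(\nu_S-\rho m).
\end{equation}

The function $\lambda\circ\psi_\eta$ has a simple pole at infinity, with bounded coefficient, and its coefficient of $w^{-n}$ is $O(R^{-n})$. So $\eta\mapsto\int\lambda(\psi_\eta)\,d(\nu_S-\rho m)$ is holomorphic and $O(d(S))$ on the ball of radius $\delta/4$. By Cauchy's estimate and Eq.~\eqref{eq:close}, replacing $\psi_S$ by $\psi$ in Eq.~\eqref{eq:exact} costs $O(d(S)^2)$. With Eq.~\eqref{eq:lammom} this is Eq.~\eqref{eq:free}, with $\mathcal R_S=O(Ld(S)^2)$. Eq.~\eqref{eq:prob} now proves (i).

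The $L$ levels $\lambda(\psi(\omega))$ are bounded, their sum is exponentially small, and their empirical law converges to the law of $\lambda$ under $\mu$. The central limit theorem for sampling without replacement \cite{Hajek}, applied to real linear combinations of real and imaginary parts, shows that $L^{-1/2}\sum_{\omega\in S}\lambda(\psi(\omega))$ converges to $X$. Its second moments converge by the usual formula for the variance of a sample sum. The eigenvalues not covered by (i) form a fraction at most $e^{-cL}$ and are $O(L)$, so they affect neither the law nor the moments. This proves (ii).

\subsection{Clustering of the Bethe roots}\label{sec:cl}

Let $\chi=\eta_S-\eta_*$. The root $z_\omega$ solves $G(z_\omega)=\omega e^{\chi(z_\omega)}$. By Eq.~\eqref{eq:close} and Cauchy's estimate for $\chi'$,
\begin{equation}\label{eq:shift}
z_\omega=\psi(\omega)+\frac{\chi(\psi(\omega))}{h(\psi(\omega))}+O(d(S)^2).
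\end{equation}
Since $d(S)\to0$ in probability, the empirical measure of the roots converges to $\mu$. Replacing $\psi_S$ by $\psi$ in the fixed point equation, as above, gives
\begin{equation}
\chi(z)=\frac1L\sum_{\omega'\in S}\log\frac{\psi(\omega')-a(z)}{\psi(\omega')-b(z)}+O(d(S)^2).
\end{equation}
As a function of $\omega'$, the summand is holomorphic on $\overline\Delta$ and vanishes at $\infty$. So both it and its square have mean zero under $m$. Conditioning on $\omega\in S$ fixes one term and leaves a uniform sample of $N-1$ out of $L-1$. The same central limit theorem gives Eq.~\eqref{eq:width}.

Finally, $a(z)=b(z)$ is equivalent to $u(z^2-uz+r)=0$. For $u>0$ this means $a(z)=z$, which is impossible on $\Gamma$. This completes the proof of Theorem~\ref{thm:bulk}. \qed

Part (iii) gives the rotationally invariant Gaussian clusters of width $L^{-1/2}$ that were used as a model in Ref.~\cite{NPH}. The roots of one eigenstate are not independent, however. By Eq.~\eqref{eq:shift} they are all displaced by the same analytic function $\chi$, and this collective motion produces the dressing of $\varepsilon$ into $\lambda$.

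\section{The threshold at half filling}\label{sec:half}

In this section $\rho=1/2$ and $u<2$. We make the covariance explicit and show that the screening condition is sharp.

\subsection{Covariance}

With $w=G(z)$ we have $(z-u/2)^2=u^2/4+w^2$ and $\lambda=(z-u/2)(p+qw^{-2})$. Thus Eq.~\eqref{eq:cov} becomes
\begin{equation}\label{eq:halfcov}
\langle|X|^2\rangle=\frac1{8\pi}\int_0^{2\pi}\Big|\frac{U^2}{4p^2}+e^{i\phi}\Big|\,\big|p+qe^{i\phi}\big|^2\,d\phi,
\qquad
\langle X^2\rangle=\frac{U^2}{16}+\frac{pq}2 .
\end{equation}
The real and imaginary parts of $X$ are independent, with variances $\frac12(\langle|X|^2\rangle\pm\langle X^2\rangle)$. For the TASEP these are $0.1582\ldots$ and $0.0957\ldots$

\subsection{Breakdown of screening}

\begin{theorem}\label{thm:threshold}
Let $N/L\to1/2$ and $u<2$. The screening condition holds if and only if $r+u\sqrt r<1$. If $r+u\sqrt r>1$, there is no sequence of solutions of the Bethe equations, with pairwise distinct roots, whose empirical root measures converge to $\mu$.
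\end{theorem}

For the ASEP, $u=1+r$ and the condition is $r^{1/2}+r+r^{3/2}<1$. This is $r<r_c=0.2955\ldots$, or $p>0.7718\ldots$

\begin{proof}
Let $\ell\in(0,1]$ solve $\ell(\ell+u)=1$. On $\Gamma$ we have $1=|z||z-u|\le|z|(|z|+u)$, so $|z|\ge\ell$. Also $-\ell\in\Gamma$. Hence on $\Gamma$
\begin{equation}
e^{2g(a(z))}=\frac r{|z|}\Big|u-\frac rz\Big|\le\frac r\ell\Big(u+\frac r\ell\Big),
\end{equation}
with equality at $z=-\ell$. The right side is less than one exactly when $r/\ell<\ell$, that is, when $r+u\sqrt r<1$. The condition for $b$ is equivalent to that for $a$, because $g(u-z)=g(z)$ and $b(z)=u-a(u-z)$.

Now let $r+u\sqrt r>1$. Then $r>0$, $u>0$ and $\ell<1$. Write $g_+=\max(g,0)$, which is the logarithmic potential $\int\log|w-\cdot|\,d\mu(w)$. We have $g(a(-\ell))>0$. Moreover $b(-\ell)=r\ell$, and $r\ell\,|u-r\ell|<(r/\ell)(u+r/\ell)$. So on a small disk $D$ around $-\ell$,
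\begin{equation}\label{eq:dom}
g(a(z))>0,\qquad g(z)+\tfrac12g_+(b(z))-\tfrac12g_+(a(z))\le-c<0 .
\end{equation}

Suppose that solutions as in the theorem exist. Their roots are zeros of the polynomial $Y_1+Y_2$, where
\[
Y_1(z)=C_L^{-1}z^L\prod_kK(z_k,z),\qquad Y_2(z)=(-1)^NC_L^{-1}\prod_kK(z,z_k),\qquad C_L=\prod_k\max(1,|z_k|).
\]
The map $w\mapsto\log\big(|w-\cdot|/\max(1,|w|)\big)$ is continuous from the Riemann sphere to $L^1_{\rm loc}$. Weak convergence of the root measures and Eq.~\eqref{eq:factor} therefore give, in $L^1(D)$ and with a common constant $c_0$,
\begin{align}
L^{-1}\log|Y_1|&\to\log|z|+\tfrac12\log|z-u|+\tfrac12g_+(b(z))-c_0,\\
L^{-1}\log|Y_2|&\to\tfrac12\log|z|+\tfrac12g_+(a(z))-c_0 .
\end{align}
By Eq.~\eqref{eq:dom}, the second limit is harmonic in $D$ and exceeds the first by at least $c$. Hence $L^{-1}\log|Y_1+Y_2|$ converges to the second limit in measure. These functions are subharmonic and uniformly bounded above, so they also converge in $L^1_{\rm loc}(D)$. Taking Laplacians shows that $Y_1+Y_2$ has $o(L)$ zeros in any smaller concentric disk. But $\mu$ gives such a disk positive mass, so it contains a number of distinct roots proportional to $L$. This is a contradiction.
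\end{proof}

\subsection{A transition in the density of states}

The formula for the covariance cannot persist up to the symmetric process either.

\begin{corollary}\label{cor}
For the half-filled ASEP, let $V(r)$ be the upper limit, as $L\to\infty$, of the average of $(\Im E)^2/L$ over the spectrum. Then $V$ is real analytic on $(0,r_c)$ but not on $(0,1)$.
\end{corollary}

\begin{proof}
On $(0,r_c)$ the function $V$ equals $V_*=\frac12(\langle|X|^2\rangle-\langle X^2\rangle)$, given by Eq.~\eqref{eq:halfcov} with $U=1$. This expression is real analytic on $(0,1)$, since $4p^2>1$. As $r\to1$ it tends to $1/(3\pi)-3/32>0$. On the other hand, Schur's inequality bounds $\sum_E(\Im E)^2$ by the squared Hilbert--Schmidt norm of $(H-H^t)/2=(p-q)(J-J^t)/2$. This equals $\binom LN(p-q)^2N(L-N)/(2L-2)$. Hence $V\le(p-q)^2/8$, which tends to zero as $r\to1$. So $V\ne V_*$ near $r=1$.
\end{proof}

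\section{The whole spectrum}\label{sec:global}

In this section $U=1$, so $u=1+r$, and $\rho$ is again the limiting density. We now treat all sets $S$. Their Bethe roots can be far from $\Gamma$, and we replace the contraction argument by a Schwarz lemma.

\subsection{Limit shape and large deviations}

Let $\kappa=(1-r)\rho^\rho(1-\rho)^{1-\rho}$, and let $\Omega$ be the exterior of the figure eight
\begin{equation}\label{eq:eight}
|z-r|^{1-\rho}|z-1|^\rho=\kappa .
\end{equation}
Its node is $z_c=1-\rho+\rho r$. We denote its open lobes by $\Lambda_+\ni1$ and $\Lambda_-\ni r$. The \emph{separation condition} has two parts.
\begin{enumerate}
\item $a(\overline\Omega)\subset\Lambda_+$ and $b(\overline\Omega)\subset\Lambda_-$. In particular, $\Omega$ is admissible.
\item For each $z\in\partial\Omega$, the ratio $|w-a(z)|/|w-b(z)|$ is strictly smaller on $\partial\Lambda_+\setminus\{z_c\}$, and strictly larger on $\partial\Lambda_-\setminus\{z_c\}$, than at $w=z_c$.
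\end{enumerate}

\begin{lemma}\label{lem:sep}
For every $\rho\in(0,1)$ there is $r_1(\rho)>0$ such that the separation condition holds for $0\le r<r_1(\rho)$. One can take $r_1(1/2)=17-12\sqrt2=0.0294\ldots$
\end{lemma}

The proof is in Appendix~\ref{app:sep}. Let $\cM$ be the set of profiles $f:\T\to[0,1]$ with $\int f\,dm=\rho$. We identify $f$ with the measure $fm$, which makes $\cM$ a compact metric space. Let $f_S$ be a point of $\cM$ nearest to $\nu_S$. The limit points of the measures $\nu_S$ as $L\to\infty$ are exactly the elements of $\cM$. So the distance from $\nu_S$ to $f_S$ tends to zero uniformly in $S$, and the $f_S$ become dense in $\cM$. The steady state will correspond to the Fermi sea
\begin{equation}
f_0=1_A,\qquad A=\{w\in\T:|\arg w|<\pi\rho\}.
\end{equation}

\begin{theorem}\label{thm:global}
Let $U=1$ and $N/L\to\rho\in(0,1)$, and assume the separation condition.

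(i) For $f\in\cM\setminus\{f_0\}$ the map $T_{f,1}$ has a unique fixed point $\eta_f\in\cD$. The function
\begin{equation}
e(f)=\int\varepsilon(\psi_{\eta_f}(w))\,f(w)\,dm(w),\qquad e(f_0)=0,
\end{equation}
is continuous on $\cM$.

(ii) The eigenvalues of $H$ can be labelled bijectively by the sets $S$ so that $\max_S|E_S/L-e(f_S)|\to0$. In particular, the spectrum divided by $L$ converges to $\Sigma=e(\cM)$ in Hausdorff distance.

(iii) For $x\in\Sigma$ put
\begin{equation}
s(x)=\max\Big\{-\int\big[f\log f+(1-f)\log(1-f)\big]dm\ :\ f\in\cM,\ e(f)=x\Big\},
\end{equation}
and put $s=-\infty$ outside $\Sigma$. Let $n_L(B)$ be the number of eigenvalues with $E/L\in B\subset\mathbb C$. Then
\begin{equation}
\sup_{\operatorname{int}B}s\le\liminf_{L\to\infty}\frac{\log n_L(B)}L\le\limsup_{L\to\infty}\frac{\log n_L(B)}L\le\sup_{\overline B}s .
\end{equation}
\end{theorem}

For $r=0$, the function $\eta_f+\rho\log(1-1/z)$ is constant. The fixed point problem is then a scalar equation, and $e$ and $s$ are the quantities introduced by Prolhac \cite{Prolhac}.

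\subsection{The steady state}

The function
\[
F_0(z)=\frac{z-r}{\kappa}\Big(\frac{z-1}{z-r}\Big)^{\rho}
\]
maps $\Omega$ conformally onto $\Delta$. Let $\psi_0$ be its inverse, and let $\eta_0=\log(z/F_0)\in\cA$, with $\eta_0(\infty)$ real. Since $|F_0|=1$ on $\partial\Omega$,
\begin{equation}
\cD=\{\eta\in\cA:\ \Re(\eta-\eta_0)>0\text{ on }\overline\Omega\}.
\end{equation}
We claim that
\begin{equation}\label{eq:steady}
\int_A\Theta(\psi_0(w),\cdot)\,dm(w)=\eta_0,\qquad \int_A\varepsilon(\psi_0(w))\,dm(w)=0 .
\end{equation}

Indeed, $\psi_0$ maps $A$ onto $\partial\Lambda_+\setminus\{z_c\}$. The function $F_0^{1/\rho}$ continues to a conformal map of $\Lambda_+$ onto the unit disk, which vanishes at $1$. So the image $\mu_0$ of $m|_A$ is $\rho$ times the harmonic measure of $\Lambda_+$ seen from $1$. The pole $0=b(\infty)$ of $\varepsilon$ lies in $\Lambda_-$, so $\int\varepsilon\,d\mu_0=\rho\,\varepsilon(1)=0$. The Green function of $\Lambda_+$ with pole at $1$ is $-\log|F_0^{1/\rho}|$, and therefore
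\[
\int\log|w-\zeta|\,d\mu_0(w)=
\begin{cases}
\log\kappa-(1-\rho)\log|\zeta-r|,&\zeta\in\Lambda_+,\\
\rho\log|1-\zeta|,&\zeta\in\Lambda_-.
\end{cases}
\]
We insert $\zeta=a(z)$ and $\zeta=b(z)$, using $a(z)-r=(z-r)/z$ and $1-b(z)=(z-1)/(z-u)$. With Eq.~\eqref{eq:factor} this gives $\int\Re\Theta(w,z)\,d\mu_0(w)=\log|z/F_0(z)|$. Both sides of the first identity in Eq.~\eqref{eq:steady} thus have the same real part. They are real at $z=\infty$ by reflection symmetry, so they agree.

\subsection{The steady state is extremal}

Fix $z\in\partial\Omega$ and set
\[
k_z(w)=\Re\Theta(z_c,z)-\Re\Theta(\psi_0(w),z),\qquad w\in\overline\Delta .
\]
This function is harmonic in $\Delta$. By the separation condition it is positive on $A$ and negative on $\T\setminus\overline A$. Let $k_z^+=\max(k_z,0)$, and write the harmonic extension of $k_z^+|_\T$ to $\Delta$ as $k_z^++\Pi_z$. The function $\Pi_z$ is continuous on $\overline\Delta$. It is strictly positive in $\Delta$, because $k_z$ takes both signs on $\T$.

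For $\eta\in\cD$ and $|\tau|\le1$ define
\begin{equation}\label{eq:phi}
\varphi(w)=F_0(\psi_\eta(w/\tau))=\frac w\tau\,\exp\big[(\eta-\eta_0)(\psi_\eta(w/\tau))\big].
\end{equation}
It maps $\overline\Delta$ holomorphically into $\Delta$ and fixes $\infty$. By Eq.~\eqref{eq:steady} and $\int f\,dm=m(A)$,
\[
\Re(T_{f,\tau}\eta-\eta_0)(z)=\int k_z^+\,dm-\int f\,k_z(\varphi)\,dm .
\]
The first integral is the value of $k_z^++\Pi_z$ at $\infty$. By the mean value property it equals $\int(k_z^++\Pi_z)(\varphi)\,dm$. We arrive at the key identity
\begin{equation}\label{eq:key}
\Re(T_{f,\tau}\eta-\eta_0)(z)=\int\Pi_z(\varphi)\,dm+\int\big[k_z^+(\varphi)-f\,k_z(\varphi)\big]dm .
\end{equation}
The first term is positive, and the second is non-negative because $0\le f\le1$. Hence $T_{f,\tau}$ maps $\cD$ into $\cD\cap\cC$, for all $f\in\cM$ and $|\tau|\le1$. The identity also tells us how the image can approach the boundary of $\cD$.

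\begin{lemma}\label{lem:bdry}
Let $f_n\to f$ in $\cM$ and $\tau_n\to\tau$ with $|\tau_n|\le1$. Let $\eta_n\in\cD$ satisfy $\eta_n\to\eta$ and $T_{f_n,\tau_n}\eta_n\to\eta'\notin\cD$. Then $|\tau|=1$, and for some real $\theta$
\[
\eta=\eta_0+i\theta,\qquad f(w)=1_A(e^{i\theta}w/\tau),\qquad \eta'=\eta_0 .
\]
Moreover, the maps $\varphi_n$ of Eq.~\eqref{eq:phi} are uniformly bounded on $\T$ for large $n$, and converge in measure to $e^{i\theta}w/\tau$.
\end{lemma}

\begin{proof}
There is $z\in\partial\Omega$ with $\Re(\eta'-\eta_0)(z)=0$. At this point both terms in Eq.~\eqref{eq:key} tend to zero. The first term forces $|\varphi_n|\to1$ in measure.

Let $\xi_n(w)=(\eta_n-\eta_0)(\psi_{\eta_n}(w/\tau_n))$. These functions are holomorphic on $\overline\Delta$, are uniformly bounded, and have positive real part. On $\T$ we have $|\varphi_n|=|\tau_n|^{-1}e^{\Re\xi_n}$. It follows that $|\tau|=1$ and that $\Re\xi_n\to0$ in $L^2(m)$. Thus $\Re\xi_n(\infty)\to0$, and by Parseval's identity $\xi_n-\xi_n(\infty)\to0$ in $L^2(m)$. Since $\xi_n(\infty)\to(\eta-\eta_0)(\infty)$, the minimum principle shows that $\eta-\eta_0$ is a constant $i\theta$. This proves the claims about $\varphi_n$.

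We can now pass to the limit in the second term of Eq.~\eqref{eq:key}. Its vanishing gives $f=1_A(e^{i\theta}\,\cdot/\tau)$, by the signs of $k_z$ on $\T$. Passing to the limit in $T_{f_n,\tau_n}\eta_n=\int f_n\,\Theta(\psi_0(\varphi_n),\cdot)\,dm$ and using Eq.~\eqref{eq:steady} gives $\eta'=\eta_0$.
\end{proof}

\subsection{Existence and uniqueness of fixed points}

Call a pair $(f,\tau)$ with $|\tau|\le1$ \emph{critical} if $|\tau|=1$ and $f=1_A(\cdot/\tau)$. Let $T=T_{f,\tau}$ for a non-critical pair. We claim that the closure of $T^3(\cD)$ lies in $\cD$.

Otherwise, by compactness of $\cC$, there are $\eta_n\in T(\cD)$ such that $\eta_n$, $T\eta_n$ and $T^2\eta_n$ converge, with limits $\eta$, $\eta'$ and $\eta''\notin\cD$. Lemma~\ref{lem:bdry}, applied to $T\eta_n$, gives $|\tau|=1$, $\eta'=\eta_0+i\theta$ and $f=1_A(e^{i\theta}\,\cdot/\tau)$. In particular $\eta'\notin\cD$. The lemma applied to $\eta_n$ then gives $\eta'=\eta_0$. So $\theta=0$ and the pair is critical, a contradiction.

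The Earle--Hamilton theorem \cite{EH} states that a holomorphic map of a bounded domain in a Banach space has a unique fixed point if its image lies in the domain at positive distance from the boundary. We apply it to $T^3$ on $\cD'=\cD\cap\{\|\eta\|<M+1\}$. The fixed point $\eta(f,\tau)$ of $T^3$ is then also the unique fixed point of $T$ in $\cD$.

This fixed point is regular. For small $c>0$ the map $T^3+c\,(T^3-\eta(f,\tau))$ still preserves $\cD'$ and fixes $\eta(f,\tau)$. By Cauchy's estimate the powers of its derivative $(1+c)DT^3$ are bounded, so $DT$ has spectral radius less than one. By persistence and uniqueness, $\eta(f,\tau)$ is continuous on the non-critical pairs. For $\tau\ne0$, so is
\begin{equation}
e(f,\tau)=\tau\int\varepsilon\big(\psi_{\eta(f,\tau)}(w/\tau)\big)f(w)\,dm(w).
\end{equation}

The steady state itself is covered by the following lemma, proved in Appendix~\ref{app:julia}.

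\begin{lemma}\label{lem:julia}
The map $T_{f_0,1}$ has no fixed point in $\cD$.
\end{lemma}

Let non-critical pairs tend to $(f_0,1)$. Their fixed points lie in $\cC$, and by Lemma~\ref{lem:julia} no limit point of them is in $\cD$. Lemma~\ref{lem:bdry} therefore applies along subsequences, with $\eta=\eta'$ and hence $\theta=0$. Together with Eq.~\eqref{eq:steady} this gives
\begin{equation}\label{eq:cont}
e(f,\tau)\to0\qquad\text{as }(f,\tau)\to(f_0,1).
\end{equation}
Part (i) of Theorem~\ref{thm:global} follows.

\subsection{Thermodynamic limit}

Fix $0<\epsilon<1$. By Eq.~\eqref{eq:cont} there is $\delta\in(0,1/2)$ such that $|e(f,\tau)|\le\epsilon$ for all non-critical pairs with $\operatorname{dist}(f,f_0)\le\delta$ and $|\tau-1|\le\delta$. Let $\cM_\delta=\{f\in\cM:\operatorname{dist}(f,f_0)\ge\delta\}$, and call $S$ \emph{distant} if $f_S\in\cM_\delta$.

By persistence there is $0<\delta'\le\delta$ such that $\eta(f,\tau)$ extends, as a regular fixed point, to $f\in\cM_\delta$ and $\tau$ in the disk $B_1=\{|\tau-1|\le\delta'\}$. Put $B_0=\{|\tau|\le1-\delta'/2\}$. We now have a continuous family of regular fixed points on the compact set $(\cM\times B_0)\cup(\cM_\delta\times B_1)$.

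We apply persistence once more, to pass from $f_S$ to $\nu_S$. For large $L$ this gives fixed points $\eta_S(\tau)$ that are holomorphic near $B_0$ for all $S$, and near $B_0\cup B_1$ for distant $S$. Wherever they are defined in $B_1$, we have $E_S(\tau)/L-e(f_S,\tau)\to0$ uniformly. By Lemma~\ref{lem:count}, the $E_S(\tau)$ make up the whole spectrum of $H_\tau$ for $\tau\in B_0$. For $\tau\in B_1$, those with distant $S$ are eigenvalues of $H_\tau$.

It remains to locate the other eigenvalues at $\tau=1$. They are the roots of
\[
\det(E-H_\tau)\Big/\prod_{S\text{ distant}}(E-E_S(\tau)),
\]
a monic polynomial whose coefficients are holomorphic near $B_1$. Let $L\varrho(\tau)$ be the largest modulus of a root. The function $\log\varrho$ is subharmonic, by Vesentini's theorem on spectral radii \cite{Ransford} applied to the companion matrix. On $B_1$ we have $\varrho\le\|H_\tau\|/L\le4$. On $B_0\cap B_1$ the roots are the $E_S(\tau)$ with $S$ not distant, so $\varrho\le2\epsilon$ there for large $L$. Since $\delta'<1/2$, the quarter circle $\{1-\delta'e^{i\phi}:|\phi|\le\pi/4\}$ lies in $B_0$. The submean inequality on $\partial B_1$ gives
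\begin{equation}
\varrho(1)\le(2\epsilon)^{1/4}\,4^{3/4}\le4\epsilon^{1/4}.
\end{equation}
We label these eigenvalues by the non-distant sets in any order. Then $|E_S/L-e(f_S)|\le5\epsilon^{1/4}$ for all $S$ and all large $L$. As $\epsilon$ is arbitrary, this proves (ii).

Finally, the number of sets $S$ with $\nu_S$ near $f$ obeys a large deviation principle with entropy $-\int[f\log f+(1-f)\log(1-f)]\,dm$. This is Mogulskii's theorem for Bernoulli variables \cite{DZ}; the constraint $|S|=N$ restricts it to $\cM$ and changes the counts only by factors $e^{o(L)}$. Since $e$ is continuous and the error in (ii) is uniform in $S$, the contraction principle \cite{DZ} gives (iii). \qed

\section{Conclusion and Discussion}\label{sec:concl}

We determined the bulk density of states of the periodic ASEP, and of its deformation in $U$, under the screening condition. In this regime the free-fermion picture of Ref.~\cite{NPH} becomes a theorem for $q>0$ and at full interaction strength, once the single-body levels are dressed according to Eq.~\eqref{eq:lambda}. At half filling we found the exact point at which the Bethe roots must leave the Cassini oval. For small $q/p$ we also obtained the limit shape and the large deviations of the whole ASEP spectrum.

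Several questions remain open. We do not know the density of states of the half-filled ASEP for $q/p\ge r_c$. Corollary~\ref{cor} shows that a singularity exists in $[r_c,1)$, but does not locate it. We expect it to be at $r_c$, where roots at $z$ and $a(z)$ can first form a bound pair.

Theorem~\ref{thm:global} describes the limit shape as the image of a set of profiles. We have not proved that its boundary is traced by single Fermi seas, as observed for the TASEP in Ref.~\cite{Prolhac}. The spikes of Ref.~\cite{NPH} have size $O(1)$ and are not resolved by that theorem. Finally, it would be interesting to know whether the same screening mechanism governs the chain with open boundaries.

\appendix

\section{The separation condition}\label{app:sep}

In this appendix we prove Lemma~\ref{lem:sep}. We use the coordinate $y=(z-1)/(z-r)$, and write $y'$ for the coordinate of $w$. The maps $a$ and $b$ become $y\mapsto ry$ and $y\mapsto y/r$. The domain becomes
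\begin{equation}
\Omega=\big\{y:\ \rho^\rho(1-\rho)^{1-\rho}\,|1-y|<|y|^\rho\big\},
\end{equation}
which does not depend on $r$. Its closure is a compact subset of $\mathbb C\setminus\{0\}$. The node is $y_c=-\rho/(1-\rho)$, and $0\in\Lambda_+$, $\infty\in\Lambda_-$. So the first part of the condition holds for small $r$.

Up to a positive factor independent of $w$, the ratio in the second part is $|y'-ry|/|ry'-y|$. At $r=0$ this is $|y'|/|y|$. On the circle $|y'|=|y_c|$, the quantity $|1-y'|$ has a strict maximum at $y_c$. Hence this circle lies in $\Omega\cup\{y_c\}$ and separates the two lobes, which is the second part for $r=0$. The four branches of the figure eight leave $y_c$ at $45^\circ$ to the real axis, so they are transversal to the circle. As $r\to0$, the ratio converges in $C^1$ as a function of $y'$ near $\partial\Omega$, uniformly in $y\in\partial\Omega$. The strict inequalities therefore persist for small $r$, by transversality near $y_c$ and by compactness elsewhere.

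Now let $\rho=1/2$ and $r<(3-2\sqrt2)^2=17-12\sqrt2$. In the coordinate $\zeta=(1-y')/(1+y')$ the node is at $\infty$. The lobes $\Lambda_\pm$ are the right and left components of $\{\Re\zeta^2>1/2\}$. For $y\in\overline\Omega$ we have $(1-|y|)^2\le4|y|$, so $|y|^{\pm1}\le3+2\sqrt2$. Thus $|ry|$ and $|r/y|$ are less than $3-2\sqrt2$.

Let $\alpha$ and $\beta$ be the $\zeta$-coordinates of $a(z)$ and $b(z)$. It follows that $\alpha$ and $-\beta$ lie in the disk
\[
Q=\Big\{\frac{3+v}{2\sqrt2}:|v|<1\Big\}.
\]
We have $\Re(3+v)^2>4$ for $|v|<1$, so $Q\subset\Lambda_+$. This proves the first part.

For the second part, put $d=\alpha-\beta$. Then $d\in2Q$, so $\Re d>0$ and $\Re d^2>2$. A point of the right branch of the hyperbola has the form $\zeta=(\cosh t+i\sinh t)/\sqrt2$, and satisfies $\Re(\zeta\bar d)\ge(\Re d^2/2)^{1/2}>1$. Since $|\alpha|^2$ and $|\beta|^2$ lie in $(1/2,2)$,
\[
|\zeta-\alpha|^2-|\zeta-\beta|^2=-2\Re(\zeta\bar d)+|\alpha|^2-|\beta|^2<-2+\tfrac32<0 .
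\]
In the same way this difference is positive on the left branch. The ratio in the condition is a constant multiple of $|\zeta-\alpha|/|\zeta-\beta|$, which equals one at the node. \qed

\section{The fixed point problem of the steady state}\label{app:julia}

In this appendix we prove Lemma~\ref{lem:julia}. The argument adapts Julia's lemma on boundary fixed points. Write $T=T_{f_0,1}$.

For a constant $\gamma>0$ we have $\psi_{\eta_0+\gamma}(w)=\psi_0(e^\gamma w)$. Therefore
\begin{equation}
\frac{\partial}{\partial\gamma}T(\eta_0+\gamma)(z)=\frac1{2\pi i}\Big[\Theta\big(\psi_0(e^{\gamma+i\pi\rho}),z\big)-\Theta\big(\psi_0(e^{\gamma-i\pi\rho}),z\big)\Big].
\end{equation}
As $\gamma\to0$, the bracket converges uniformly in $z$ to the increment of $\log[(w-a(z))/(w-b(z))]$ as $w$ goes once around $\Lambda_+$. This increment is $2\pi i$. With Eq.~\eqref{eq:steady} we get $T(\eta_0+\gamma)=\eta_0+\gamma+o(\gamma)$ in $\cA$.

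The set $\mathcal P=\{x\in\cA:\min\Re x>0\}$ is invariant under $x\mapsto1/x$. So
\begin{equation}
W(x)=\frac1{T(\eta_0+1/x)-\eta_0}
\end{equation}
is a holomorphic self-map of $\mathcal P$. For constants $t\to+\infty$ it satisfies $W(t)/t\to1$. Because $T$ is bounded, there is $c>0$ with $|W(x)(z)|\ge c$ for all $x\in\mathcal P$ and $z\in\overline\Omega$.

Suppose that $T$ has a fixed point in $\cD$. Then $W(x)=x$ for some $x\in\mathcal P$. Let $\Re x$ attain its minimum $x_0>0$ at $z\in\overline\Omega$, and define
\[
j(\zeta)=W(x-x_0+\zeta)(z),\qquad \Re\zeta>0 .
\]
This is a holomorphic self-map of the right half-plane.

The function $v\mapsto W(t+v(x-x_0))(z)$ has positive real part for $|v|\,\|x-x_0\|<t$. By the Schwarz lemma, the ratio of its values at $v=1$ and $v=0$ is $1+O(1/t)$. Hence $j(t)/t\to1$. The Nevanlinna representation of $j$ then gives $\Re j(\zeta)\ge\Re\zeta$ throughout the half-plane.

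At $\zeta=x_0$ we have $j(x_0)=x(z)$, so equality holds. By the minimum principle, $j(\zeta)-\zeta$ is an imaginary constant. But then $j$ takes values arbitrarily close to zero, which contradicts $|j|\ge c$. \qed

\begin{thebibliography}{99}

\bibitem{GM} O. Golinelli and K. Mallick, The asymmetric simple exclusion process: an integrable model for non-equilibrium statistical mechanics, J. Phys. A \textbf{39}, 12679 (2006).

\bibitem{HN} S.-B. Zhang, M. M. Denner, T. Bzdu\v{s}ek, M. A. Sentef, and T. Neupert, Symmetry breaking and spectral structure of the interacting Hatano--Nelson model, arXiv:2201.12653.

\bibitem{HMH} M. Hartmann, G. Mahler, and O. Hess, Gaussian quantum fluctuations in interacting many particle systems, Lett. Math. Phys. \textbf{68}, 103 (2004).

\bibitem{KLW} J. P. Keating, N. Linden, and H. J. Wells, Spectra and eigenstates of spin chain Hamiltonians, Commun. Math. Phys. \textbf{338}, 81 (2015).

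\bibitem{Prolhac} S. Prolhac, Spectrum of the totally asymmetric simple exclusion process on a periodic lattice -- bulk eigenvalues, J. Phys. A \textbf{46}, 415001 (2013), arXiv:1306.2263.

\bibitem{NPH} G. Nakerst, T. Prosen, and M. Haque, The spectral boundary of the Asymmetric Simple Exclusion Process (ASEP) -- free fermions, Bethe ansatz and random matrix theory, arXiv:2402.00662.

\bibitem{BDS} E. Brattain, N. Do, and A. Saenz, The completeness of the Bethe ansatz for the periodic ASEP, arXiv:1511.03762.

\bibitem{Iwao} S. Iwao, Projectivized ASEP-Bethe system and counting solutions, arXiv:2611.27706.

\bibitem{DL} B. Derrida and J. L. Lebowitz, Exact large deviation function in the asymmetric exclusion process, Phys. Rev. Lett. \textbf{80}, 209 (1998).

\bibitem{GS} L.-H. Gwa and H. Spohn, Bethe solution for the dynamical-scaling exponent of the noisy Burgers equation, Phys. Rev. A \textbf{46}, 844 (1992).

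\bibitem{TV} V. Tarasov and A. Varchenko, Completeness of Bethe vectors and difference equations with regular singular points, Int. Math. Res. Not. \textbf{1995}, 637 (1995).

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\bibitem{Hajek} J. H\'ajek, Limiting distributions in simple random sampling from a finite population, Publ. Math. Inst. Hungar. Acad. Sci. \textbf{5}, 361 (1960).

\bibitem{EH} C. J. Earle and R. S. Hamilton, A fixed point theorem for holomorphic mappings, in \emph{Global Analysis}, Proc. Sympos. Pure Math. \textbf{16}, 61 (1970).

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane} (Cambridge University Press, 1995), Sec.~6.4.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, 1998), Secs.~4.2 and 5.1.

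\end{thebibliography}

\end{document}
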